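# A Note on the Number of Lifted Facets in Zero-One Programming

Claude

*Autonomous unpublished manuscript*

*Padberg's sequential lifting turns a minimal cover of a zero-one problem with nonnegative constraints into a facet, which may depend on the order of the variables. We determine the largest number of facets obtainable in this way, up to a factor exponential in the number $n$ of variables. For one constraint, known results give $2^{\Theta(n)}$. We show that the number is $(\Theta(n/\ln n))^{n/3}$ for two constraints and $(\Theta(n/\ln n))^{n/2}$ for three or more.*

LET $N=\{1,\dots,n\}$, and let $\boldsymbol a_0,\boldsymbol a_1,\dots,\boldsymbol a_n$ be rational vectors with $m$ components such that $0\le \boldsymbol a_j\le \boldsymbol a_0$. We study the $n$-dimensional polytope

$$P_I=\operatorname{conv}\Big\{x\in\{0,1\}^n \;\Big|\; \sum_{j\in N}\boldsymbol a_jx_j\le \boldsymbol a_0\Big\}.\tag{1}$$

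The elements of $N$ are called *items*. A set of items is *feasible* if its incidence vector lies in $P_I$, and a minimal infeasible set is a *minimal cover*. We write $\pi(S)=\sum_{j\in S}\pi_j$. All facets considered here are inequalities $\pi x\le r$ with $\pi$ integral and $r$ a positive integer; such a facet has $0\le\pi_j\le r$ for all $j$. A feasible set $S$ is *tight* if $\pi(S)=r$.

Padberg (reference 9) and, independently, Nemhauser and Trotter (reference 8) gave the following way of constructing facets. Fix at zero the variables of a set $T$ of $t$ items, and take a facet $\sum_{j\notin T}\pi_jx_j\le r$ of the polytope that remains. We call it the *seed*. Choose an order $j_1,\dots,j_t$ of $T$, put $T_q=\{j_1,\dots,j_q\}$, and define successively

$$\pi_{j_q}=r-\max\{\pi(S-\{j_q\})\mid S\text{ feasible},\ j_q\in S\subseteq (N-T)\cup T_q\}.\tag{2}$$

Then $\pi x\le r$ is a facet of $P_I$. Induction on $q$ in (2) gives a criterion that we use repeatedly:

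$(*)$ A valid inequality that extends the seed is the one produced by the order $j_1,\dots,j_t$ if and only if each $j_q$ lies in a tight set contained in $(N-T)\cup T_q$.

Every minimal cover $C$ supplies the seed $\sum_{j\in C}x_j\le |C|-1$. The facets produced from these seeds will be called *cover facets*. The slightly more general seeds $\sum_{j\in N'}x_j\le r$ in the Proposition of reference 9 produce nothing further, since by $(*)$ they arise from any $r+1$ items of $N'$ by lifting the rest of $N'$ first.

Padberg remarks that the order has no effect in his numerical example, although it has in general. We ask how many different facets his method can produce, and how this depends on the number $m$ of constraints. Let $L_m(n)$ be the largest number of cover facets of a polytope (1).

For $m=1$ the question is settled by the work of Balas and Zemel (reference 1). They show that, once the minimal cover is fixed, each lifted coefficient takes one of two consecutive values, whatever the order. Hence $L_1(n)\le\sum_C2^{n-|C|}\le3^n$. On the other hand, with $k=\lfloor n/2\rfloor$, the constraint $x_1+\dots+x_{n-1}+(n-k)x_n\le n-1$ has $\binom{n-1}{k}\ge 2^{n-1}/n$ minimal covers, and all their lifted coefficients vanish. Thus $L_1(n)=2^{\Theta(n)}$.

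It turns out that the second and the third constraint each change the order of growth, and that no further constraint does. Put

$$\gamma=1/3\ \text{ if } m=2,\qquad \gamma=1/2\ \text{ if } m\ge3 .$$

The symbols $c_1,\dots,c_4$ denote positive absolute constants; in particular, they do not depend on $m$.

**THEOREM 1.** *For all $m\ge2$ and $n\ge2$,*

$$(c_1n/\ln n)^{\gamma n}\le L_m(n)\le (c_2n/\ln n)^{\gamma n}.$$

*The lower bound can be reached from a single minimal cover by varying the order alone.*

The same exponents govern arbitrary seeds. Let $K_m(t,r)$ be the largest number of different facets that the $t!$ orders produce from one integral seed with right-hand side $r$, in a problem with $m$ constraints.

**THEOREM 2.** *For all $m\ge2$, $r\ge2$ and $t\ge r\ln r$,*

$$(c_3r^{\gamma})^t\le K_m(t,r)\le(c_4r^{\gamma})^t .$$

*The lower bound can be reached from a minimal cover.*

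We first prove two upper bounds, then give a construction, and then deduce the theorems. The upper bounds apply to a larger family than the lifted facets. Fix $r$, a set $T\subseteq N$ of $t$ items, and the coefficients $\pi_j$, $j\notin T$. Let $F$ be the set of *all* integral vectors $\pi$ with these coefficients for which $\pi x\le r$ is a facet of $P_I$.

The following lemma is a form of Bárány's volume argument (see reference 7).

*Lemma.* Let $U\subseteq N$ and $u=|U|\ge1$. Let $F'$ be a set of facets $\pi x\le r$ whose coefficients agree outside $U$. For each $\pi\in F'$ choose $u$ tight sets whose incidence vectors, restricted to $U$, are linearly independent, and let $\Delta_\pi\subseteq R^U$ be the convex hull of these restrictions and the origin. Then each $\Delta_\pi$ has volume at least $1/u!$, and the cones generated by the $\Delta_\pi$ have disjoint interiors. In particular, if every tight set of every member of $F'$ has at most $D$ items in $U$, then $|F'|\le D^u$.

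*Proof.* The choice is possible because $r>0$, so that the tight incidence vectors span $R^n$. The volume bound holds because $\Delta_\pi$ has integral vertices.

Let $\pi,\pi'\in F'$ and $\delta=\pi'-\pi$, a vector supported on $U$. We have $\delta(S)\le0$ if $S$ is tight for $\pi$, and $\delta(S)\ge0$ if $S$ is tight for $\pi'$. So if $\delta\ne0$, the hyperplane $\delta x=0$ separates the two cones. In the last assertion, all the $\Delta_\pi$ lie in the simplex $\{x\ge0\mid\sum_{j\in U} x_j\le D\}$, whose volume is $D^u/u!$. ∎

*Proposition 1.* For every $m$ we have $|F|\le(1+\sqrt{2r})^t$.

*Proof.* For $U\subseteq T$ let $F_U$ consist of the $\pi\in F$ whose support in $T$ is $U$. By the binomial theorem it suffices to show that $|F_U|\le(2r)^{u/2}$, where $u=|U|$. We may assume $u\ge1$.

Let $Q\subseteq R^U$ be the convex hull of the incidence vectors of the feasible subsets of $U$, and let $Q^*=\{y\ge0\mid yx\le1\text{ for all }x\in Q\}$. The simplices of the lemma lie in $Q$, so

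$$|F_U|\le u!\operatorname{vol}Q .$$

The restriction $\pi_U$ of any $\pi\in F_U$ is a positive integral point of $rQ^*$. The unit cubes $\pi_U-[0,1]^U$ therefore lie in $rQ^*$ and have disjoint interiors, so

$$|F_U|\le r^u\operatorname{vol}Q^* .$$

Reflecting $Q$ and $Q^*$ in all coordinate hyperplanes gives two convex bodies that are symmetric about the origin and polar to each other. By the Blaschke–Santaló inequality (reference 10), the product of the volumes of two such bodies is at most $\kappa_u^2$, where $\kappa_u$ is the volume of the Euclidean unit ball. From $\kappa_0=1$, $\kappa_1=2$ and $\kappa_u\le(8/u)\kappa_{u-2}$ we get $u!\,\kappa_u^2\le8^u$. Hence

$$|F_U|^2\le r^u\,u!\,\kappa_u^2/4^u\le(2r)^u.\qquad∎$$

With two constraints the square root can be replaced by a cube root. We shall set aside a small reserve of items whose coefficients predict the others to within $O(r^{1/3})$. The prediction may fail for many items. An exchange argument shows, however, that each tight set contains few of them, and the lemma then counts their coefficients.

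*Proposition 2.* If $m=2$ and $g=\lceil r^{1/3}\rceil$, then $|F|\le2^r\,g^{r/2}\,(768g)^t$.

*Proof.* Scale the constraints to read $\alpha x\le r$ and $\beta x\le r$. (A constraint with right-hand side zero is identically zero and can also be written in this way.) Put $w_j=\max(\alpha_j,\beta_j)\le r$ and $p=16g$. An item is on *side 1* if $\alpha_j\ge\beta_j$, and on *side 2* otherwise. Once and for all, order side 1 by nondecreasing $\beta_j$ and side 2 by nondecreasing $\alpha_j$.

Given $\pi\in F$, we divide $T$ into six kinds of items.

Call $j$ *efficient* if $\pi_j>2w_j$, and let $E$ be the set of efficient items. Each has $w_j<r/2$. If $w(E)>r/2$, some $S\subseteq E$ would satisfy $r/2<w(S)\le r$, and it would be feasible with $\pi(S)>r$. So $w(E)\le r/2$. Thus $E$ is feasible, and

$$\pi(E)\le r.\tag{3}$$

An item that is not efficient is *light* if $w_j<p$, and *heavy* if $w_j\ge pg$. Each remaining item of $T$ has a *class* $c=\lfloor w_j/p\rfloor$ and a *level* $\ell=\lfloor\pi_j/p\rfloor$, with $1\le c\le g-1$ and $0\le\ell\le2c+1$. The remaining items of a given side, class and level form a *cell*.

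Put $R_c=\lfloor r/(cp)\rfloor$, which is positive for every class that occurs. The first $R_c$ items of each cell of class $c$, or all of them if there are fewer, are *reserve* items. Their number is at most

$$2\sum_{c=1}^{g-1}(2c+2)\frac{r}{cp}\le\frac{8gr}{p}=\frac r2.\tag{4}$$

Now let $j$ be an item of class $c$ that belongs to a cell but is not a reserve item. Let $\lambda_j$ be the largest $\ell$ such that $j$ is preceded by $R_c$ reserve items of its own side and class and of level $\ell$. The level of $j$ has this property, so $\lambda_j$ exists and is at least the level of $j$. Note that $\lambda_j$ is determined by the reserve items and their coefficients. Call $j$ *regular* if its level is at least $\lambda_j-3$, and *deficient* otherwise.

We claim that a tight set $S$ contains at most $2g$ deficient items of each side. By symmetry it suffices to treat side 1. Let $A$ be the set of deficient items of side 1 in $S$, and let $d=|A|$.

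Assign each $j\in A$ to the cell of its own side and class and of level $\lambda_j$. Consider a cell of class $c$ to which some item is assigned. It has $R_c$ reserve items. The items assigned to it and its reserve items lying in $S$ are distinct members of $S$, each of $\alpha$-weight at least $cp$. Together they therefore number at most $R_c$. Consequently we can choose distinct items $j'\notin S$, one for each $j\in A$, such that $j'$ is a reserve item of the cell assigned to $j$. The item $j'$ precedes $j$, has the same class, and is at least four levels higher. Hence

$$\beta_{j'}\le\beta_j,\qquad \alpha_{j'}\le\alpha_j+p,\qquad \pi_{j'}\ge\pi_j+3p .$$

Replace every $j\in A$ by $j'$. The new set satisfies the second constraint, exceeds the first by at most $dp$, and has $\pi$-value at least $r+3dp$. Delete the items $j'$ one at a time until the set is feasible. This must happen, because $S-A$ is feasible.

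The items deleted before the last one have total $\alpha$-weight at most $dp$, and the last has $\alpha$-weight less than $pg$. None of them is efficient, and all are on side 1, so the value lost is at most $2(dp+pg)$. Validity of $\pi x\le r$ gives $3dp\le2(dp+pg)$. Thus $d\le2g$, as claimed.

A feasible set $S$ has $w(S)\le\alpha(S)+\beta(S)\le2r$, so it contains at most $2r/(pg)\le g$ heavy items. If $U$ denotes the set of heavy and deficient items, we conclude that

$$|S\cap U|\le5g\quad\text{for every tight set }S.\tag{5}$$

We can now count $F$. There are at most $6^t$ ways to label the items of $T$ as efficient, light, heavy, reserve, regular or deficient. Fix a labeling, and specify the coefficients in the following order.

- By (3), those of the efficient items can be chosen in at most $\binom{t+r}{r}\le2^{t+r}$ ways.
- Each light item has at most $2p=32g$ possible coefficients.
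- Each reserve item has at most $2pg=32g^2$ possible coefficients.
- The numbers $\lambda_j$ are now known, so each regular item has at most $4p=64g$ possible coefficients.
- The facets consistent with all these choices agree outside $U$. By (5) and the lemma there are at most $(5g)^{|U|}$ of them.

In view of (4), the product is at most $6^t\,2^{t+r}(64g)^tg^{r/2}$, which is the bound asserted. ∎

We turn to the construction. It contains $k$ blocks of $s$ items, and the order of lifting permutes the coefficients within each block at will. The difficulty is to keep the blocks from interfering with one another while using only two or three constraints.

*Proposition 3.* Let $m\in\{2,3\}$, $s\ge3$ and $k\ge1$. Put $b=s^2$ if $m=2$, and $b=s$ if $m=3$. Let $G=bs+s(s+1)/2$. For every integer $r>8G$ there is a problem with $m$ constraints, consisting of a minimal cover of $r+1$ items and $G+s+2+k(s+1)$ further items, in which lifting that cover produces at least $(s!)^k$ different facets.

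*Proof.* Define

$$h(d)=\sum_{i=1}^d(b+i),\qquad M=G+s+1,\qquad \varepsilon_i=(s+1)^{-i}.$$

The function $h$ is superadditive, $h(s)=G$, and $bd\le h(d)\le2bd$ for $0\le d\le s$.

We list the columns of the problem together with the intended coefficients. If $m=2$, the third component of every vector is omitted. The *ordinary* items are as follows.

| Items | Column | Coefficient |
|---|---|---|
| $r+1$ cover items | $(1,\ M^{k+1},\ 0)$ | $1$ |
| $G$ unit items | $(4,\ 1,\ 0)$ | $1$ |
| $z_d$, for $d=1,\dots,s$ | $(2bd,\ h(d),\ 0)$ | $h(d)$ |
| a block $Y_i$ of $s$ items, for $i=1,\dots,k$ | $(2b+\varepsilon_i,\ M^i,\ \varepsilon_i)$ | $b+1,\dots,b+s$, in any arrangement |

There are also $k+2$ *guards*. A guard $v$ is specified by the *room* $\boldsymbol a_0-\boldsymbol a_v$ that it leaves for other items.

| Guard | Room | Coefficient |
|---|---|---|
| $v_*$ | $(4,\ M^{k+1},\ 0)$ | $r-1$ |
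| $v_0$ | $(4G,\ G,\ 0)$ | $r-G$ |
| $v_i$, for $i=1,\dots,k$ | $(2bs+s\varepsilon_i,\ M^{i+1}-1,\ s\varepsilon_i)$ | $r-G$ |

Take $\boldsymbol a_0=(r,B,B)$, where $B$ exceeds the sum of all components of the listed columns and rooms. Then $0\le\boldsymbol a_j\le\boldsymbol a_0$ for all $j$, and the cover items form a minimal cover. The tables describe $(s!)^k$ vectors $\pi$. Fix one of them. We show that $\pi x\le r$ is valid and that some order produces it.

A feasible set without a guard satisfies the inequality, because the coefficient of an ordinary item is at most the first component of its column. Every room has first component at most $4G<r/2$, so no feasible set contains two guards. It remains to bound $\pi(S)$ when $S$ is a set of ordinary items that fits in the room of one guard.

The room of $v_*$ admits only a single cover item or a single unit item. So $\pi(S)\le1$, as required.

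The room of $v_0$ admits only unit items and items $z_d$. Their coefficients equal their second components, so $\pi(S)\le G$.

The room of $v_i$, $i\ge1$, excludes the cover items and the blocks after $Y_i$ through its second component. Let $S$ contain $\nu$ unit items and $y$ block items, and let $\sigma$ be the sum of the indices $d$ with $z_d\in S$. Since $s\varepsilon_i<1$, the first component gives $2b(\sigma+y)+4\nu\le2bs$. Thus

$$\delta=s-\sigma-y\ge0,\qquad \nu\le b\delta/2 .$$

Suppose first that all block items of $S$ lie in $Y_i$. Their coefficients sum to at most $G-h(s-y)$. Since $h(s-y)-h(\sigma)\ge b\delta$, we obtain

$$\pi(S)\le h(\sigma)+G-h(s-y)+b\delta/2\le G .$$

Suppose next that $S$ meets a block $Y_{i'}$ with $i'<i$. Then $\varepsilon_{i'}>s\varepsilon_i$. If $m=3$, the third component rules this case out. If $m=2$, the first component forces $\delta\ge1$, and with $b=s^2$ we get

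$$\pi(S)\le(b+s)(s-\delta)+\frac{b\delta}2\le(b+s)(s-1)+\frac b2=bs+\frac{s^2}2-s<G .$$

This proves validity.

Now lift in the order given below. With each item we name a tight set that contains it and otherwise consists of cover items and items lifted earlier.

1. The guard $v_*$: take $v_*$ and one cover item.
2. Each unit item: take it together with $v_*$.
3. The guard $v_0$: take $v_0$ and all unit items.
4. Each $z_d$: take $v_0$, $z_d$ and $G-h(d)$ unit items. This set is feasible because $2bd\le4h(d)$.
5. Each $v_i$, $i\ge1$: take $v_i$ and $z_s$.
6. The items of each $Y_i$, in order of decreasing coefficient: for the $y$th item, take $v_i$, the first $y$ items of $Y_i$, and $z_{s-y}$ (omitted if $y=s$).

In steps 5 and 6 the ordinary items have total coefficient $G$. Their columns sum to at most $(2bs+s\varepsilon_i,\ G+sM^i,\ s\varepsilon_i)$, and $G+sM^i\le M^{i+1}-1$, so they fit in the room of $v_i$. By $(*)$, this order produces $\pi x\le r$. ∎

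*Proof of Theorem 2.* The upper bound for $m\ge3$ follows from Proposition 1. For $m=2$ it follows from Proposition 2, since $g\le2r^{1/3}$ and $2^rg^{r/2}\le r^{2r}\le e^{2t}$.

For the lower bound we may assume $m\le3$, because a constraint can be repeated. By decreasing $c_3$ we may also assume that $r$ is large. Let $s$ be the largest integer with $16s^{1/\gamma}<r$. Then $s\ge3$, and $s$ is at least a constant multiple of $r^\gamma$. Moreover $G\le2bs=2s^{1/\gamma}$, so $r>8G$. Apply Proposition 3 with

$$k=\Big\lfloor\frac{t-G-s-2}{s+1}\Big\rfloor\ge\frac{t-r}{s+1}>0,$$

and add zero columns, lifted last, until exactly $t$ items lie outside the cover. We have $t-r-t/s\le ks\le t$ and $r\ln s\le t$. Therefore

$$(s!)^k\ge(s/e)^{ks}\ge s^{t}\,s^{-r}\,s^{-t/s}\,e^{-t}\ge(s/e^3)^t.\qquad∎$$

*Proof of Theorem 1.* For the lower bound we may assume that $n$ is large. Take $r=\lfloor n/(2\ln n)\rfloor$ and $t=n-r-1\ge n/2\ge r\ln r$. Theorem 2 gives a problem with $n$ variables in which one minimal cover produces at least $(c_3r^\gamma)^{n-r-1}$ facets. Since $r^{r+1}\le e^n$, this is at least $(c_1n/\ln n)^{\gamma n}$ for a suitable $c_1$.

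For the upper bound, note that there are at most $2^n$ minimal covers. A cover of $r+1$ items leaves fewer than $n-r$ items to be lifted. By Propositions 1 and 2, it produces at most $1536^n\,(r^{n-r/2})^\gamma$ facets. It therefore suffices to show that

$$r^{n-r/2}\le(2n/\ln n)^n .$$

If $r\le\sqrt n$, this follows from $\sqrt n\le n/\ln n$. Otherwise write $r=\xi n/\ln n$. Then $r^{r/2}\ge e^{\xi n/4}$, so the left side is at most $(\xi e^{-\xi/4}n/\ln n)^n$, and $\xi e^{-\xi/4}\le4/e<2$. ∎

*Example.* In Proposition 3 take $m=2$, $s=3$, $k=2$ and $r=265$. Then $G=33$, and the items $z_1,z_2,z_3$ have coefficients $10,21,33$. Each block carries $10,11,12$ in any arrangement, which gives 36 facets. The guard $v_2$ has coefficient 232 and leaves room $54+3/16$ in the first constraint. With the items $z_d$ and those of $Y_2$, it is completed to a tight set in four ways:

$$33=21+12=10+12+11=12+11+10 .$$

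Taking $z_1$ and the best item of *each* block would give $10+12+12=34$ and violate the inequality. These three items need room $54+5/16$, however, and do not fit. If $z_1$ is dropped, only four unit items can take its place, and the total falls to 28.

Finally, the lemma settles exactly the case opposite to Padberg's example, in which no two orders agree.

**THEOREM 3.** *Let $t\ge2$, and let the number of constraints be unrestricted. There is a problem with an integral seed of right-hand side $r$ for which all $t!$ orders produce different facets if and only if $r\ge t(t-1)/2$.*

*Proof.* Suppose that $r\ge t(t-1)/2$. Let $N$ be the disjoint union of $T$ and a set $C$ of $r+1$ items. Call $S$ feasible if

$$|S\cap C|+\sum_{i=1}^{|S\cap T|}(t-i)\le r .$$

This family contains all singletons and is closed under taking subsets, so it has the form (1), with one constraint for each minimal cover. By $(*)$, lifting $C$ in the order $j_1,\dots,j_t$ gives $\pi_{j_q}=t-q$. These facets are all different.

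Conversely, suppose that all orders produce different facets. For each order choose tight sets $S_q$ with $j_q\in S_q\subseteq(N-T)\cup T_q$. Fix $j_1,\dots,j_\ell$, where $0\le\ell<t$, and put $U=T-T_\ell$ and $u=t-\ell$. The $u!$ orders with this beginning produce facets that agree outside $U$. Apply the lemma with the sets $S_{\ell+1},\dots,S_t$, whose restrictions to $U$ form a triangular system.

The $u!$ cones meet $[0,1]^U$ in convex bodies with disjoint interiors, and each body contains a simplex $\Delta_\pi$ of volume at least $1/u!$. Hence each body equals its simplex. Let $x$ be the sum of the $u$ nonzero vertices of $\Delta_\pi$, and let $\mu$ be its largest component. The point $x/\mu$ lies in the cone and in the cube, hence in $\Delta_\pi$, and so $u/\mu\le1$. Thus some item of $U$ belongs to all of $S_{\ell+1},\dots,S_t$, and it can only be $j_{\ell+1}$. As $\ell$ was arbitrary, $S_q\cap T=T_q$ for every order and every $q$. In particular, $T$ is feasible.

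For $A\subseteq T$ put

$$f(A)=r-\max\{\pi(S-T)\mid S\text{ feasible},\ S\cap T=A\},$$

a number that does not depend on the order. Every lifted facet satisfies $\pi(A)\le f(A)$, and we have just shown that equality holds for $A=T_q$. Exchanging $j_q$ and $j_{q+1}$ therefore changes only their two coefficients and preserves their sum. The new coefficient of $j_{q+1}$ is $f(T_{q-1}\cup\{j_{q+1}\})-f(T_{q-1})$, which is at least the old one. Since the two facets differ, the coefficient of $j_q$ drops by at least one.

The item $j_q$ can be moved back $t-q$ times in this way, and its coefficient remains nonnegative. Hence $\pi_{j_q}\ge t-q$, and $r\ge\pi(T)\ge t(t-1)/2$. ∎

## NOTES

1. The closest earlier count is that of Castillo and Ferroni (reference 2). For $n\ge10$ they construct zero-one polytopes with at least $(n-\lceil2\log_2n\rceil-1)!$ facets, close to the upper bound $O((n-2)!)$ of reference 4. Their facets have coefficients of both signs, and they do not treat lifted covers or a bounded number of constraints. The device of letting coefficients run through all permutations along a chain of tight sets, which we use within each block and in Theorem 3, appears in their paper and goes back to the greedy algorithm of reference 3. Counting facets through their integral normals is the method of reference 4.

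2. Cover inequalities lifted with respect to several constraints at once are studied computationally by Kaparis and Letchford (reference 6), who call them global. We know of no earlier estimate of their number that depends on $m$, apart from the case $m=1$.

3. Reference 9 closes by quoting Jeroslow's bound $2^{n-1}$ as a bound on facets. Jeroslow's theorem (reference 5) concerns the number of inequalities needed to single out the feasible zero-one points, not their convex hull. By Theorem 1, Padberg's own method exceeds every exponential bound with two constraints and a single cover.

4. We have treated only the lifting of variables fixed at zero, and have not sought the best constants $c_1,\dots,c_4$. The data in Proposition 3 can be scaled to integers with $O(n\log n)$ digits. We do not know whether the lower bounds of Theorem 1 persist, for fixed $m$, when the data are integers bounded by a polynomial in $n$.
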